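# A DETERMINISTIC VOLUME ALGORITHM FOR CENTRAL SECTIONS OF $\ell_p$-BALLS, $p$ EVEN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ be an even integer and let $A$ be a rational $m\times n$ matrix of rank $n$. We give a deterministic algorithm that computes the volume of $\{x:\|Ax\|_p\le 1\}$ with relative error $\varepsilon$, in time $\exp\big((p\log(m/\varepsilon))^{O(1)}\big)$ times a polynomial in the input length. Nothing is assumed about the sparsity or the conditioning of $A$. For polylogarithmic $p$, the accuracy of the randomized volume algorithms is thus reached without randomness in quasi-polynomial time. More generally, we integrate $e^{-V}$, where $V$ is a positive definite sum of even powers of linear forms.

The main tool is a structure theorem. In suitable coordinates, the optimally steered Brownian motion that samples from $e^{-V}$ ends, up to a very small error, at a polynomial of low degree in its noise.

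## 0. Introduction.

### a. Survey of results.

Dyer, Frieze and Kannan (1991) showed that a randomized algorithm can find the volume of a convex body with relative error $\varepsilon$ in polynomial time. If the body is known only through an oracle, randomness cannot be avoided (Elekes 1986, Bárány and Füredi 1987). This lower bound says nothing about bodies that are written down explicitly.

Lovász and Simonovits (1993) [LS] mention three kinds of explicit description: by inequalities, by vertices, and by level sets, such as unit balls of norms. Whether randomness is needed for such inputs is an old question. We study the third kind, for the bodies

$$K_p(A)=\{x\in\mathbb R^n:\ \|Ax\|_p\le 1\},\qquad p\text{ even}.$$

Here are some deterministic results.

| Source | Bodies | Error factor | Time |
|---|---|---|---|
| Grötschel, Lovász, Schrijver (1988) | all | $n^{O(n)}$ | polynomial |
| Dadush, Vempala (2012) | centrally symmetric | $(1+\delta)^n$ | $O(1/\delta)^{O(n)}$ |
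| Barvinok, Rudelson (2021) | sections of an orthant, codimension $k$ | $2^{O(k)}$ | polynomial |
| Gunluk (2026) | a cube cut by $O(1)$ separable monotone convex constraints | $1+\varepsilon$ | polynomial |
| this paper | $K_p(A)$, $p$ even and polylogarithmic | $1+\varepsilon$ | quasi-polynomial |

Gamarnik and Smedira (2023) and Barvinok (2026) treat other sets of special structure, and the preprint [P1] gives further bounds for explicit polytopes. Henrion and Lasserre (2026) give convergent deterministic schemes for polynomial sublevel sets. We know of no earlier deterministic quasi-polynomial algorithm with error factor $1+\varepsilon$ for $K_p(A)$, even when $p=4$.

The class is large. By Carathéodory's theorem, the unit ball of every $n$-dimensional subspace of $L_p$ is some $K_p(A)$, with $A$ real and $m\le n^p$. Also, the polytope $P=\{\|Ax\|_\infty\le1\}$ satisfies $K_p(A)\subseteq P\subseteq m^{1/p}K_p(A)$. So the class approximates, within a dilation by $1+1/\mathrm{polylog}\,n$, every centrally symmetric polytope with polynomially many facets. We do **not** obtain relative error $\varepsilon$ for the polytope itself. Odd $p$ and polynomial running time are also left open.

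Our starting point is the idea of [LS] that one may integrate any function of the gauge in place of the characteristic function. Their formula (3.8) gives

$$\mathrm{vol}(K_p(A))=\frac1{\Gamma(1+n/p)}\int_{\mathbb R^n}e^{-\|Ax\|_p^p}\,dx. \tag{0.1}$$

In [LS], a smoother integrand makes a random walk faster. Here it lets us dispense with running the walk.

The logarithm of the integral is essentially the least cost of steering a Brownian motion (Föllmer 1985, Boué and Dupuis 1998, Lehec 2013). The cost is a convex function of the steering rule. If the rule is a polynomial in the increments, the expectations we need are explicit Gaussian moments. Polynomial rules with sum-of-squares constraints are known in stochastic programming (Bampou and Kuhn 2011). The difficulty is to bound the degree, because the cost has order at least $n$ and we need it with additive error $\varepsilon$.

We show that degree $(p\log(m/\varepsilon))^{O(1)}$ suffices. For this we bound the derivatives of all orders of the endpoint with respect to the noise. The first derivative was studied for general log-concave measures by Mikulincer and Shenfeld (2024). The higher ones require the special form of the potential, which enters through Lemma 2.1 and Theorem 2.3. Approximation by squares of low degree also appears, for functions smoothed by noise, in the preprint [P2]. We need it for the endpoint itself, with exponentially small error.

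Section 1 converts bounds on derivatives into polynomial approximations. Section 2 studies barycenters, and Section 3 the steered motion. Section 4 gives the algorithm; the main results are Theorem 4.2 and Corollary 4.3. We make no attempt to optimize exponents.

### b. Computational model.

A *power sum* is a function

$$V(x)=\sum_{i=1}^m\phi_i(\langle a_i,x\rangle),\qquad \phi_i(s)=c_is^{p_i},$$

where $c_i>0$, the $p_i$ are even integers with $2\le p_i\le p$, and the non-zero vectors $a_i$ span $\mathbb R^n$. The input lists the rational data $c_i,a_i,p_i$, and we count bit operations. Adding squares of new variables if necessary, we assume $n\ge3$. In the proofs we rescale so that $|a_i|=1$.

Let $Z(V)=\int e^{-V}$, and let $\mu_V$ have density $e^{-V}/Z(V)$. This measure is log-concave and has barycenter $0$. We call $V$ *rounded* if

$$\tfrac1{10}I\preceq \mathrm{Cov}(\mu_V)\preceq I.$$

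### Notation and preliminaries.

$B$ is the euclidean unit ball, and $C$ denotes absolute constants whose value may change. The Poincaré constant of a measure is the least $P$ such that $\mathrm{Var}f\le P\,\mathbf E|\nabla f|^2$ for all smooth $f$. We use three known facts.

**(K1)** A log-concave probability measure on $\mathbb R^n$ has Poincaré constant at most $C_0\log n\,\|\mathrm{Cov}\|$, where $C_0\ge1$ is absolute (Klartag 2023).

**(K2)** A density $e^{-U}$ with $\nabla^2U\succeq I/r$ has Poincaré constant at most $r$, and hence covariance at most $rI$ (Brascamp and Lieb 1976).

**(K3)** A real log-concave variable with mean $0$ and variance $\sigma^2$ has density at most $1/\sigma$, and $L^q$-norm at most $Cq\sigma$ for $q\geq 1$.

For a smooth map $F$ from a Hilbert space $\mathcal H$ to $\mathbb R^n$, put $F^{[k]}=D^kF/k!$. We regard $F^{[k]}$ as a linear map from the *Hilbert* tensor power $\mathcal H^{\otimes k}$ to $\mathbb R^n$, and $\|F^{[k]}\|$ is its operator norm. For a scalar function this is the Hilbert–Schmidt norm of the tensor. On symmetric tensors the chain rule reads

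$$(G\circ F)^{[k]}=\sum_{j=1}^k\ \sum_{k_1+\dots+k_j=k}G^{[j]}\big(F^{[k_1]}\otimes\dots\otimes F^{[k_j]}\big), \tag{0.2}$$

where all $k_l\ge1$. Operator norms multiply under tensor products, so no factor depending on the dimension arises from (0.2).

**0.1. Lemma.** *Let $\alpha\ge1$. Suppose that numbers $y_k\ge0$ satisfy $y_1\le\alpha$ and, for $k\ge2$,*

$$y_k\le\sum_{j=2}^k\alpha^j\sum_{k_1+\dots+k_j=k}y_{k_1}\cdots y_{k_j}.$$

*Then $y_k\le(8\alpha^3)^k$.*

**Proof.** Put $z=1/(8\alpha^3)$ and $f_K=\sum_{k\le K}y_kz^k$. Then $f_K\le\alpha z+\sum_{j\ge2}(\alpha f_{K-1})^j$. By induction, $f_K\le 1/(4\alpha^2)\le1$. ∎

## 1. Polynomial approximation in Gauss space.

### a. The noise operator.

Let $W$ be a Brownian motion in $\mathbb R^n$ on $[0,T]$. A square integrable function of $W$ has a Wiener chaos expansion $f=\sum_jf_j$. We call $f$ a *polynomial of degree at most $d$* if $f_j=0$ for $j>d$.

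Derivatives with respect to $W$ are Malliavin derivatives, with $\mathcal H=L^2([0,T];\mathbb R^n)$. They satisfy

$$\mathbf E\|D^kf\|^2=\sum_j j(j-1)\cdots(j-k+1)\,\|f_j\|_2^2; \tag{1.1}$$

see Nualart (2006).

Put $U_zf=\sum_jz^jf_j$. For $0\le z\le1$ this is a contraction in every $L^q$. It is also a contraction in complex $L^4$ whenever

$$|z|<1,\qquad \Big|\arg\frac{1-z}{1+z}\Big|\le\frac\pi3 \tag{1.2}$$

(Weissler 1979; see Proposition 14 of Eskenazis and Ivanisvili (2020)). The use of a conformal map below follows the method of these last two authors.

### b. An approximation lemma.

**1.1. Lemma.** *Let $K\ge1$ be an integer and $R\ge4K$. Suppose that $\|f\|_8\le M$ and $(\mathbf E\|D^{2K}f\|^2)^{1/2}\le MR^K$. Then some polynomial $q$ of degree at most $CR^3$ satisfies $\|f-q\|_4\le3M2^{-K}$.*

**Proof.** Treating $j<4K$ and $j\ge4K$ separately, we get from (1.1)

$$\Big(\sum_jj^{2K}\|f_j\|_2^2\Big)^{1/2}\le(4K)^KM+2^KMR^K\le2M(2R)^K.$$

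Let $\rho=1-1/(64R)$ and $e=(I-U_\rho)^Kf$. Since $1-\rho^j\le j(1-\rho)$, we have $\|e\|_2\le2M\,32^{-K}$. Also $\|e\|_8\le2^KM$. Hence

$$\|e\|_4\le\|e\|_2^{1/3}\|e\|_8^{2/3}\le2M2^{-K}.$$

Next, $f-e=U_\rho g$, where $g=\sum_{j<K}(I-U_\rho)^jf$ and $\|g\|_4\le2^KM$. For $|w|<1$ put $z(w)=w/(1+\sqrt{1-w^2})$. Then

$$\frac{1-z}{1+z}=\sqrt{\frac{1-w}{1+w}},$$

so $z(w)$ satisfies (1.2). Expand $U_{z(w)}g=\sum_jw^jG_j$. The $G_j$ are real, and Cauchy's formula gives $\|G_j\|_4\le\|g\|_4$. Since $z(0)=0$, the degree of $G_j$ is at most $j$.

We have $z(w_0)=\rho$ for $w_0=2\rho/(1+\rho^2)$, and $1-w_0\ge(1-\rho)^2/2$. The polynomial $q=\sum_{j\le d}w_0^jG_j$ therefore satisfies

$$\|U_\rho g-q\|_4\le 2^KM\,\frac{w_0^{d+1}}{1-w_0}\le M2^{-K}$$

once $d\ge CR^3$. ∎

## 2. Power sums and barycenters.

Throughout this section $V$ is a rounded power sum, and

$$\beta=\frac1{280\,C_0\log n}.$$

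### a. The flat part of the potential.

We would like to bound the higher derivatives of $\phi_i$ by the second. This fails near $0$, but for all $s$ and all $j\ge0$ we have

$$|\phi_i^{(j+2)}(s)|\le(p/\beta)^j\big(\phi_i''(s)+\phi_i''(\beta)\big). \tag{2.1}$$

Indeed, for $|s|\ge\beta$ the first term suffices, and the left side is non-decreasing in $|s|$. The next lemma shows that the extra terms are harmless, however many there are.

**2.1. Lemma.** *The matrix $Q=\sum_i\phi_i''(\beta)\,a_ia_i^{\mathsf T}$ satisfies $Q\preceq40I$.*

**Proof.** Expectations refer to $\mu_V$. Let $\mathcal L=\Delta-\langle\nabla V,\nabla\rangle$, let $g$ be smooth with compact support, and put $v=\nabla g$ and $f=-\mathcal Lg$. Integration by parts, Bochner's identity and (K1) give, respectively,

$$\mathbf Ev=\mathbf E(xf),\qquad \mathbf E\langle\nabla^2V\,v,v\rangle\le\mathbf Ef^2,\qquad \mathbf E|v|^2\le C_0\log n\;\mathbf Ef^2.$$

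By (K3), the event $|\langle a_i,x\rangle|<\beta$ has probability at most $7\beta$. Splitting the expectation along this event and using Cauchy–Schwarz, we get

$$\phi_i''(\beta)\langle a_i,\mathbf Ev\rangle^2\le2\,\mathbf E\big[\phi_i''(\langle a_i,x\rangle)\langle a_i,v\rangle^2\big]+14\beta\,\phi_i''(\beta)\,\mathbf E\langle a_i,v\rangle^2.$$

Summing over $i$ gives

$$\langle Q\,\mathbf E(xf),\mathbf E(xf)\rangle\le\big(2+\|Q\|/20\big)\,\mathbf Ef^2. \tag{2.2}$$

The functions $\mathcal Lg$ are dense among the functions of mean zero in $L^2(\mu_V)$ (Cordero-Erausquin, Fradelizi and Maurey 2004). So (2.2) holds for every such $f$.

Take $f(x)=\langle\mathrm{Cov}(\mu_V)^{-1}u,x\rangle$, where $u$ is a top unit eigenvector of $Q$. Then $\mathbf E(xf)=u$ and $\mathbf Ef^2\le10$. Thus $\|Q\|\le20+\|Q\|/2$. ∎

### b. Derivatives of the barycenter.

We first record a known consequence of the Poincaré inequality.

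**2.2. Lemma.** *Let $\nu$ be log-concave with Poincaré constant at most $P$. Let $b(\theta)$ be the barycenter of the probability measure proportional to $e^{\langle\theta,x\rangle}\nu$. Then $\|b^{[k]}(0)\|\le P^{(k+1)/2}$ for $k\ge1$.*

**Proof.** Define symmetric tensors $A_k(x)$, the Appell polynomials of $\nu$, by

$$\frac{e^{\langle\theta,x\rangle}}{\int e^{\langle\theta,\cdot\rangle}d\nu}=\sum_k\langle A_k(x),\theta^{\otimes k}\rangle.$$

Then $A_0=1$, and $\mathbf EA_k=0$ for $k\ge1$. If $e$ is a symmetric tensor with slices $e_1,\dots,e_n$, then $\partial_l\langle A_k,e\rangle=\langle A_{k-1},e_l\rangle$. By induction, $\mathbf E\langle A_k,e\rangle^2\le P^k|e|^2$.

For a unit vector $u$, the number $\langle u,b^{[k]}(0)e\rangle$ is the covariance of $\langle u,x\rangle$ and $\langle A_k,e\rangle$. It is therefore at most $P^{1/2}P^{k/2}|e|$. ∎

Let $\mu_{r,y}$ be the probability measure with density proportional to

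$$\exp\big(-V(x)-|x-y|^2/(2r)\big),$$

and let $b_r(y)$ be its barycenter. Lemma 2.2 and (K2) give

$$\|b_r^{[k]}(y)\|\le r^{(1-k)/2}. \tag{2.3}$$

This holds for every convex $V$, but it blows up as $r\to0$. For power sums there is no blow-up.

**2.3. Theorem.** *Let $V$ be a rounded power sum and $\Lambda=16(p/\beta)^3$. For all $r>0$, $y\in\mathbb R^n$ and $k\ge1$,*

$$\|b_r^{[k]}(y)\|\le\Lambda^k(1+r)^{(1-k)/2}.$$

**Proof.** By (2.3) we may assume $r\le1/40$. Consider the Langevin equation

$$dX_t=\big(y-X_t-r\nabla V(X_t)\big)\,dt+\sqrt{2r}\,dW_t,\qquad X_0=0.$$

Its stationary distribution is $\mu_{r,y}$. Two solutions with the same noise approach each other at rate at least $e^{-t}$, so $\mathbf EX_t\to b_r(y)$.

Fix the noise and regard $X_t$ as a function of $y$. We show that

$$\|X_t^{[k]}\|\le\big(8(p/\beta)^3\big)^k\qquad\text{for all }t,\ y\text{ and }k\ge1. \tag{2.4}$$

These bounds pass to $\mathbf EX_t$, and then to $b_r$ by the Arzelà–Ascoli theorem. So (2.4) implies the theorem.

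Put $s_i=\langle a_i,X_t\rangle$ and

$$H_t=I+r\nabla^2V(X_t),\qquad w_i(t)=r\big(\phi_i''(s_i)+\phi_i''(\beta)\big).$$

Lemma 2.1 gives $\sum_iw_ia_ia_i^{\mathsf T}\preceq H_t$. For a family $\gamma=(\gamma_i(t))$ of real functions define

$$\|\gamma\|_\tau^2=\int_0^\tau e^{t-\tau}\sum_iw_i(t)\gamma_i(t)^2\,dt.$$

For a path $z_t$ in $\mathbb R^n$, let $\hat z$ be the family $(\langle a_i,z_t\rangle)$.

Suppose that $\dot z=-H_tz+F_t$ and $z_0=0$. Differentiating $e^t|z_t|^2$ and using $H_t\succeq I$, we obtain

$$|z_\tau|^2+\|\hat z\|_\tau^2\le2\int_0^\tau e^{t-\tau}\langle F_t,z_t\rangle\,dt. \tag{2.5}$$

**Claim 1.** *If $F_t=\sum_iw_i\gamma_ia_i$, then $|z_\tau|\le\|\gamma\|_\tau$ and $\|\hat z\|_\tau\le2\|\gamma\|_\tau$.*

In this case the right side of (2.5) is at most $2\|\gamma\|_\tau\|\hat z\|_\tau$, which gives both bounds.

Let $y_k$ be the supremum of $|z_\tau|$ and $\|\hat z\|_\tau$ over all $\tau$ and all paths $z_t=X_t^{[k]}e$, where $e$ is a unit tensor. Since $|a_i|=1$, we have $\|s_i^{[k]}\|\le y_k$ at all times.

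**Claim 2.** *Let $e$ be a unit tensor and $\gamma_i=(s_i^{[k_1]}\otimes\dots\otimes s_i^{[k_j]})\,e$. Then $\|\gamma\|_\tau\le y_{k_1}\cdots y_{k_j}$.*

Write $e=\sum_le_l\otimes e_l'$, where the $e_l$ have order $k_1$ and the $e_l'$ are orthonormal. Then $\sum_l|e_l|^2=1$. By Cauchy–Schwarz,

$$\gamma_i^2\le(y_{k_2}\cdots y_{k_j})^2\sum_l\big(s_i^{[k_1]}e_l\big)^2.$$

After weighting, summing over $i$ and integrating, the $l$-th term of the last sum contributes at most $y_{k_1}^2|e_l|^2$. This proves the claim.

For $k=1$, the path $z=X^{[1]}e$ solves $\dot z=-H_tz+e$. Hence $|z|\le1$, and (2.5) gives $y_1\le2$.

For $k\ge2$, let $e$ be a symmetric unit tensor. By (0.2), the path $z=X^{[k]}e$ solves $\dot z=-H_tz+F_t$ with

$$F_t=-\sum_ia_i\sum_{j=2}^k\frac{r\phi_i^{(j+1)}(s_i)}{j!}\sum_{k_1+\dots+k_j=k}\big(s_i^{[k_1]}\otimes\dots\otimes s_i^{[k_j]}\big)e.$$

By (2.1), $r|\phi_i^{(j+1)}(s_i)|\le(p/\beta)^{j-1}w_i$. The two claims now give

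$$y_k\le\sum_{j=2}^k(p/\beta)^{j-1}\sum_{k_1+\dots+k_j=k}y_{k_1}\cdots y_{k_j}.$$

Lemma 0.1, with $\alpha=p/\beta$, yields (2.4). ∎

## 3. A steered Brownian motion.

### a. The process.

Let $V$ be rounded, $T\ge n$ and $0<h\le1$. We write $r=T-t$ for the remaining time. The *Föllmer process* is defined by

$$dY_t=dW_t+v_t\,dt,\qquad v_t=\frac{b_r(Y_t)-Y_t}{r},\qquad Y_0=0. \tag{3.1}$$

Its law is Wiener measure reweighted by $e^{-V}$ at the endpoint (Föllmer 1985, Lehec 2013). Thus, given the past at time $t$, the endpoint $Y_T$ has distribution $\mu_{r,Y_t}$. Given $Y_T$, the path is a Brownian bridge. Moreover,

$$\mathbf E\Big(V(Y_T)+\frac12\int_0^T|v_t|^2dt\Big)=-\log\mathbf Ee^{-V(W_T)}. \tag{3.2}$$

Jensen's inequality gives

$$\int e^{-|x|^2/(2T)}d\mu_V\ge e^{-n/(2T)}\ge\frac12. \tag{3.3}$$

So $Y_T$, which is symmetric and log-concave, has covariance at most $2I$.

We switch off the steering during the last $h$ units of time, and put

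$$X^*=W_T+\int_0^{T-h}v_t\,dt=Y_{T-h}+(W_T-W_{T-h}).$$

The bridge description and (K3) show that, for every unit vector $a$ and $q\ge1$,

$$\|\langle a,Y_T\rangle\|_q\le Cq,\qquad\|\langle a,X^*-Y_T\rangle\|_q\le Cq\sqrt h. \tag{3.4}$$

### b. The covariance along the way.

Let $\Sigma_t=\mathrm{Cov}(\mu_{r,Y_t})$ and $\Theta=\max(1,\sup_{t<T}\|\Sigma_t\|)$. The next lemma is proved by the argument of Eldan (2013).

**3.1. Lemma.** *For $q\ge1$ we have $\|\Theta\|_q\le Cq\log^4n$.*

**Proof.** The density $\pi_t$ of $\mu_{r,Y_t}$ satisfies $d\pi_t(x)=\pi_t(x)\langle x-b_r(Y_t),dW_t\rangle/r$. Hence

$$d\Sigma_t=dN_t-\frac{\Sigma_t^2}{r^2}\,dt,\qquad dN_t=\frac1r\sum_lM_l\,dW_{t,l},\qquad N_0=0,$$

where the $M_l$ are the slices of the third central moment tensor.

Stop the process when $\|\Sigma_t\|$ reaches $3$. Until then, Lemma 2.2 with $k=2$ and (K1) give

$$\sum_lM_l^2\preceq\kappa I,\qquad\kappa=4(3C_0\log n)^3.$$

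The second derivative of $\mathrm{tr}\exp$ at $N$ in the direction $M$ is at most $\mathrm{tr}(e^NM^2)$. By Itô's formula, the stopped process $e^{-\theta^2\kappa/(2r)}\,\mathrm{tr}\,e^{\theta N_t}$ is therefore a supermartingale for every $\theta>0$.

Let $\gamma\ge3$. By (K2), $\|\Sigma_t\|\le r$. So if $\Theta>\gamma$, the process is stopped while $r>\gamma$. At that moment $N_t$ has an eigenvalue at least $1$, because $\Sigma_0\preceq2I$. The maximal inequality with $\theta=\gamma/\kappa$ gives

$$\mathrm{Prob}(\Theta>\gamma)\le n\,e^{-\gamma/(2\kappa)}.$$

Integrating this tail proves the lemma. ∎

### c. The degree of the endpoint.

**3.2. Theorem.** *Let $V$ be a rounded power sum, $T\ge n$ and $0<h\le1$. For every unit vector $a$ and all integers $0\le j\le p$ and $K\ge1$, there is a polynomial $q$ in $W$, of degree at most $(Kp\log(T/h))^C$, such that*

$$\big\|\langle a,X^*\rangle^j-q\big\|_4\le(Cp)^p\,2^{-K}.$$

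**Proof.** For $t\le T-h$, the drift in (3.1) has bounded derivatives of all positive orders. So $Y_t$ has Malliavin derivatives of all orders, and they are obtained by differentiating (3.1); see Nualart (2006).

Since $Db_r(Y_t)=\Sigma_t/r$, the linearized equation is

$$\dot z=-\Big(\frac Ir-\frac{\Sigma_t}{r^2}\Big)z.$$

Let $J(r,r')$ be its solution operator from remaining time $r'$ to remaining time $r\le r'$. Using $\|\Sigma_t\|\le\min(r,\Theta)$, we get

$$\|J(r,r')\|\le\exp\Big(-\int_r^{r'}\Big(\frac1s-\frac\Theta{s^2}\Big)_+ds\Big)\le6\Theta\,\frac{1+r}{1+r'}. \tag{3.5}$$

For the last step, note that the middle term equals $1$ if $r'\le\Theta$, and is at most $e\max(r,\Theta)/r'$ otherwise.

Fix the path and put

$$y_k=\sup_{t\le T-h}\frac{\|Y_t^{[k]}\|}{\sqrt{1+r}}.$$

First,

$$\|Y_t^{[1]}\|^2\le\int_r^T\|J(r,r')\|^2dr'\le36\Theta^2(1+r),$$

so $y_1\le6\Theta$. For $k\ge2$, variation of constants, (0.2) and Theorem 2.3 give

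$$\|Y_t^{[k]}\|\le\int_r^T\|J(r,r')\|\,\frac{\sqrt{1+r'}}{r'}\,dr'\ \sum_{l=2}^k\Lambda^l\sum_{k_1+\dots+k_l=k}y_{k_1}\cdots y_{k_l}.$$

By (3.5), the integral is at most $6\Theta\sqrt{1+r}\,\log(T/h)$. So Lemma 0.1 applies with $\alpha=6\Theta\Lambda\log(T/h)$. Taking $t=T-h$ and adding the last increment of $W$, we obtain

$$\|(X^*)^{[k]}\|\le(24\alpha^3)^k.$$

Let $s=\langle a,X^*\rangle$ and $f=s^j$. Leibniz' rule gives

$$\|f^{[k]}\|\le(1+|s|)^p(24p\alpha^3)^k.$$

Take $k=2K$, and use Cauchy–Schwarz, (3.4) and Lemma 3.1. The hypotheses of Lemma 1.1 follow, with $M=(Cp)^p$ and $R=(Kp\log(T/h))^C$. That lemma completes the proof. ∎

## 4. A volume algorithm.

### a. Outline.

Let $0<\varepsilon<1/2$ and $\ell=p\log(m/\varepsilon)$. Call a number *moderate* if its absolute value is at most $\exp(\ell^C)$. All such bounds below are explicit.

The *main part* computes $Z(V)$ for a rounded power sum, by solving one convex program. The *preliminary part* reduces the general case to the rounded one. It calls the main part as a subroutine, always on rounded inputs.

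### b. Preliminary part.

Put $V_\lambda=V+\lambda|x|^2$. This is a power sum, and it remains one after an invertible linear substitution. We decrease $\lambda$ from a very large to a very small value. Along the way we keep a rational matrix $G$ such that the covariance belonging to $V_\lambda\circ G$ lies between $0.3I$ and $0.4I$.

(1) *The start.* For $\lambda\ge1$ we have $V(x/\sqrt\lambda)\le V(x)/\lambda$. So for a suitable $\lambda$ of polynomial bit length, the covariance belonging to $V_\lambda(x/\sqrt\lambda)$ is within one percent of $I/2$. A scalar $G$ will do.

(2) *A step.* Replace $\lambda$ by $\lambda'=\theta^2\lambda$, where $\theta=1-1/(2n+4)$. We have

$$V_\lambda(\theta x)\le V_{\lambda'}(x)\le V_\lambda(x),\qquad\theta^{-(n+2)}\le2.$$

So the integrals of $1$ and of $\langle u,x\rangle^2$ against $e^{-V_\lambda}$ grow by factors between $1$ and $2$. The covariance belonging to $U=V_{\lambda'}\circ G$ therefore lies between $0.15I$ and $0.8I$.

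To update $G$, let $\eta=c/n$ with a small absolute constant $c$. Let $u$ be a coordinate vector or a sum of two, and put $U'=U+\eta\langle u,x\rangle^2$. By (K3), the covariance changes by $O(\eta)$ in norm, so $U'$ is rounded. Also

$$\frac{Z(U')}{Z(U)}=1-\eta\int\langle u,x\rangle^2d\mu_U+O(\eta^2).$$

Thus $O(n^2)$ calls of the main part, with relative error $\eta^2$, determine $\mathrm{Cov}(\mu_U)$ within $O(c)$ in norm. We can then restore the invariant by multiplying $G$ by a matrix with dyadic entries of $O(\log n)$ bits.

(3) *The end.* Since the $a_i$ span, we have $2^{-S}B\subseteq\{V\le1\}\subseteq2^SB$, with $S$ polynomial in the input length and $p$. Hence $V(x)\ge2^{-S}|x|-1$ and $Z(V)\ge e^{-1}\mathrm{vol}(2^{-S}B)$. It follows that $\log\int|x|^2d\mu_V$ is polynomially bounded. By Jensen's inequality,

$$1\ge\frac{Z(V_\lambda)}{Z(V)}\ge\exp\Big(-\lambda\int|x|^2d\mu_V\Big).$$

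After polynomially many steps this ratio is at least $e^{-\varepsilon}$. A last call then gives $Z(V_\lambda)=|\det G|\,Z(V_\lambda\circ G)$.

Every call has at most $m+n+1$ terms and an input of polynomial length.

### c. The main algorithm.

Let $V$ be rounded. By Lemma 2.1, $\phi_i''(\beta)\le40$, so the $c_i$ are moderate.

**Integration Algorithm.** (a) Set $T=\lceil n/\varepsilon\rceil$ and $R_0=Cn^3/\varepsilon$. For each $i$, choose a moderate number of tangent lines of $\phi_i$ at points of $[-R_0,R_0]$. Include the zero line, and make the maximum of the lines at least $\phi_i-\varepsilon/m$ on this interval. Let $\mathcal A_i$ be the set of the corresponding affine functions of $x$; they can be taken rational.

(b) Choose a moderate integer $N\ge T$ and an integer $d\le\ell^C$, as specified in Claim 3 below. Put $h=T/N$. Let $\xi_1,\dots,\xi_N$ be independent centered Gaussian vectors with covariance $hI$. They serve only as variables of integration.

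(c) The unknowns are the following polynomials in $\xi$, of degree at most $2d$:

- for $1\le j<N$, an $\mathbb R^n$-valued polynomial $u_j$ depending only on $\xi_1,\dots,\xi_j$;
- for each $i$, a real polynomial $t_i$;
- for each $i$ and each $\psi\in\mathcal A_i$, a sum of squares $\sigma_{i,\psi}$, given by a positive semidefinite Gram matrix.

Put $X=\sum_j\xi_j+\sum_ju_j$ and

$$\Phi=\frac1{2h}\sum_j\mathbf E|u_j|^2+\sum_i\mathbf Et_i+\sum_i\sum_{\psi\in\mathcal A_i}\big\|t_i-\psi(X)-\sigma_{i,\psi}\big\|_2.$$

(d) Impose the moderate bounds of Claim 3 on $\|u_j\|_2$, $\|t_i\|_2$ and $\mathbf E\sigma_{i,\psi}$. Compute a number $\Phi^*$ within $\varepsilon$ of the minimum of $\Phi$, and return

$$\zeta=(2\pi T)^{n/2}e^{-\Phi^*}.$$

### d. Analysis of the algorithm.

**4.1. Theorem.** *If $V$ is a rounded power sum, then $|\log\zeta-\log Z(V)|\le4\varepsilon$. The running time is $\exp(\ell^C)$ times a polynomial in the input length.*

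**Proof.** Write $Z=Z(V)$, and put

$$\Psi=\frac n2\log(2\pi T)-\log Z,\qquad \tilde V=\sum_i\max_{\psi\in\mathcal A_i}\psi.$$

The function $\tilde V$ is convex, $0\le\tilde V\le V$, and $\tilde V\ge V-\varepsilon$ on $R_0B$.

**Claim 1.** *We have $Z\ge n^{-Cn}$ and $\int e^{-\tilde V}\le e^{2\varepsilon}Z$.*

On $\beta B$, Lemma 2.1 gives $\nabla^2V\preceq40I$. So $V\le1$ there, which proves the first bound.

Suppose that $V(x_0)\le1$, and map $\mu_V$ by $x\mapsto(1-1/n)x+x_0/n$. By convexity, the image has density at most $(1-1/n)^{-n}e^{1/n}<5$ with respect to $\mu_V$. Its barycenter is $x_0/n$, so $|x_0|^2\le5n^2$.

It follows that $V(x)\ge|x|/(3n)$ for $|x|\ge3n$. Hence $\tilde V(x)\ge|x|/(4n)$ on the sphere of radius $R_0$. By convexity and $\tilde V(0)=0$, the same holds outside it. The integral of $e^{-\tilde V}$ outside $R_0B$ is thus at most $n^{Cn}e^{-R_0/(8n)}\le\varepsilon Z$. The integral inside is at most $e^\varepsilon Z$.

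**Claim 2.** *Every choice of the unknowns gives $\Phi\ge\Psi-2\varepsilon$.*

Since $\sigma_{i,\psi}\ge0$, we have pointwise

$$\max_{\psi\in\mathcal A_i}\psi(X)\le t_i+\sum_{\psi\in\mathcal A_i}|t_i-\psi(X)-\sigma_{i,\psi}|.$$

Therefore $\Phi\ge\mathbf E\tilde V(X)+\frac1{2h}\sum_j\mathbf E|u_j|^2$.

Put $\xi_1'=\xi_1$ and $\xi_{j+1}'=\xi_{j+1}+u_j$, so that $X=\sum_j\xi_j'$. The first $j$ terms of either sequence determine those of the other. Given these, $\xi_{j+1}'$ is Gaussian with mean $u_j$ and covariance $hI$. So the relative entropy of $\xi'$ with respect to $\xi$ is exactly $\frac1{2h}\sum_j\mathbf E|u_j|^2$. The Gibbs variational inequality and Claim 1 give

$$\Phi\ge-\log\mathbf Ee^{-\tilde V(\xi_1+\dots+\xi_N)}\ge\Psi-2\varepsilon.$$

**Claim 3.** *For a suitable moderate $N$ and a suitable $d\le\ell^C$, some choice of the unknowns gives $\Phi\le\Psi+3\varepsilon$, with $\|u_j\|_2$, $\|t_i\|_2$ and $\mathbf E\sigma_{i,\psi}$ moderate.*

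We use the process of Section 3, with $\xi_j=W_{jh}-W_{(j-1)h}$. By (3.4) and Hölder's inequality,

$$|\mathbf EV(X^*)-\mathbf EV(Y_T)|\le(Cp)^{p+1}\sqrt h\,\sum_ic_i.$$

Fix a moderate $N$ for which the right side is at most $\varepsilon$. Then (3.2) and (3.3) give

$$\mathbf EV(X^*)+\frac12\,\mathbf E\int_0^T|v_t|^2dt\le\Psi+2\varepsilon. \tag{4.1}$$

Let $\Pi$ be the orthogonal projection onto the polynomials in $\xi$ of degree at most $2d$. Put $s_i=\langle a_i,X^*\rangle$, and choose

$$u_j=\Pi\int_{(j-1)h}^{jh}v_t\,dt,\qquad t_i=\Pi\,\phi_i(s_i).$$

The integral is determined by the path up to time $jh$, so $u_j$ involves only $\xi_1,\dots,\xi_j$. We have $X=\Pi X^*$. The projection preserves means and does not increase $L^2$-norms. So by Cauchy–Schwarz, the first two sums in $\Phi$ add up to at most the left side of (4.1).

It remains to make the third sum small. Let $\psi\in\mathcal A_i$. The function $F=\phi_i(s_i)-\psi(X^*)$ is a polynomial in $s_i$ that is non-negative on the whole line. Hence

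$$F=g_1(s_i)^2+g_2(s_i)^2,$$

with real polynomials $g_1,g_2$ of degree at most $p/2$. They are moderate on $[-1,1]$, so their coefficients are moderate.

Theorem 3.2 supplies polynomials $q_1,q_2$ in $W$, of degree at most $d=(K\ell)^C$, for which $\|g_l(s_i)-q_l\|_4$ is at most a moderate number times $2^{-K}$. By Hölder's inequality, a bound of the same form holds for $\|F-q_1^2-q_2^2\|_2$. The moderate factors do not depend on $K$.

Put $\sigma_{i,\psi}=\mathbf E(q_1^2+q_2^2\mid\xi)$. Expand $q_1$ and $q_2$ in an orthonormal Hermite basis for the part of $W$ independent of $\xi$. The coefficients are polynomials in $\xi$ of degree at most $d$, and $\sigma_{i,\psi}$ is the sum of their squares. So it has a positive semidefinite Gram matrix, and it equals $\Pi(q_1^2+q_2^2)$. Consequently

$$\|t_i-\psi(X)-\sigma_{i,\psi}\|_2=\|\Pi(F-q_1^2-q_2^2)\|_2\le\|F-q_1^2-q_2^2\|_2.$$

The number of pairs $(i,\psi)$ is moderate, so some $K\le\ell^C$ makes the third sum at most $\varepsilon$. The bounds on the unknowns follow from (3.4), (4.1) and Claim 1. This proves Claim 3.

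Claims 2 and 3 give the error estimate.

For the running time, note that the unknowns have a moderate number of coefficients, since $(nN)^{O(d)}$ is moderate. In these coefficients, $\Phi$ is a convex quadratic function plus a sum of euclidean norms of affine functions. All its data are computed from Gaussian moments of monomials. The domain is a product of ellipsoids and of cones of positive semidefinite matrices cut off by a linear bound. The ellipsoid method finds the minimum within $\varepsilon$ in time polynomial in the size of this description and in $\log(1/\varepsilon)$ (Grötschel, Lovász and Schrijver 1988). ∎

Combining Theorem 4.1 with the preliminary part, and dividing $\varepsilon$ by a constant, we obtain the main result.

**4.2. Theorem.** *There is a deterministic algorithm with the following property. Given $0<\varepsilon<1/2$ and a rational power sum $V$ with $m$ terms and degree at most $p$, it computes a number $\zeta$ with*

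$$(1-\varepsilon)Z(V)\le\zeta\le(1+\varepsilon)Z(V).$$

*Its running time is $\exp\big((p\log(m/\varepsilon))^{O(1)}\big)$ times a polynomial in the input length.* ∎

By (0.1), this gives the volume algorithm.

**4.3. Corollary.** *Let $p$ be an even positive integer and let $A$ be a rational $m\times n$ matrix of rank $n$. The volume of $\{x\in\mathbb R^n:\|Ax\|_p\le1\}$ can be computed deterministically, with relative error $\varepsilon$, within the same time bound.* ∎

## References

D. Bampou and D. Kuhn (2011): Scenario-free stochastic programming with polynomial decision rules, *Proc. 50th IEEE Conf. on Decision and Control*.

I. Bárány and Z. Füredi (1987): Computing the volume is difficult, *Discrete Comput. Geom.* **2**, 319–326.

A. Barvinok (2026): Computing Gaussian and exponential integrals in $\mathbb R^n$, arXiv:2606.23556.

A. Barvinok and M. Rudelson (2021): A quick estimate for the volume of a polyhedron, arXiv:2112.06322.

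M. Boué and P. Dupuis (1998): A variational representation for certain functionals of Brownian motion, *Ann. Probab.* **26**, 1641–1659.

H. J. Brascamp and E. H. Lieb (1976): On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, *J. Funct. Anal.* **22**, 366–389.

D. Cordero-Erausquin, M. Fradelizi and B. Maurey (2004): The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems, *J. Funct. Anal.* **214**, 410–427.

D. Dadush and S. Vempala (2012): Near-optimal deterministic algorithms for volume computation and lattice problems via M-ellipsoids, arXiv:1201.5972.

M. Dyer, A. Frieze and R. Kannan (1991): A random polynomial-time algorithm for approximating the volume of convex bodies, *J. ACM* **38**, 1–17.

R. Eldan (2013): Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geom. Funct. Anal.* **23**, 532–569.

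G. Elekes (1986): A geometric inequality and the complexity of computing volume, *Discrete Comput. Geom.* **1**, 289–292.

A. Eskenazis and P. Ivanisvili (2020): Dimension independent Bernstein–Markov inequalities in Gauss space, *J. Approx. Theory* **253**; arXiv:1808.01273.

H. Föllmer (1985): An entropy approach to the time reversal of diffusion processes, *Lecture Notes in Control and Inform. Sci.* **69**, 156–163.

D. Gamarnik and D. Smedira (2023): Computing the volume of a restricted independent set polytope deterministically, arXiv:2312.03906.

M. Grötschel, L. Lovász and A. Schrijver (1988): *Geometric Algorithms and Combinatorial Optimization*, Springer.

K. Gunluk (2026): Deterministic volume estimation of truncated hypercubes, arXiv:2605.19809.

D. Henrion and J. B. Lasserre (2026): Volume of quasi-homogeneous sublevel sets: two linear algebra deterministic algorithms with convergence rates, arXiv:2607.29269.

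B. Klartag (2023): Logarithmic bounds for isoperimetry and slices of convex sets, *Ars Inveniendi Analytica*, Paper No. 4.

J. Lehec (2013): Representation formula for the entropy and functional inequalities, *Ann. Inst. H. Poincaré Probab. Statist.* **49**, 885–899.

L. Lovász and M. Simonovits (1993) [LS]: Random walks in a convex body and an improved volume algorithm, *Random Structures and Algorithms* **4**, 359–412.

D. Mikulincer and Y. Shenfeld (2024): The Brownian transport map, *Probab. Theory Related Fields* **190**.

D. Nualart (2006): *The Malliavin Calculus and Related Topics*, 2nd ed., Springer.

F. B. Weissler (1979): Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup, *J. Funct. Anal.* **32**, 102–121.

[P1] Deterministic volume bounds for explicit polytopes by Gaussian least squares, arXiv:2612.17619 (2026).

[P2] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578 (2026).
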